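\documentclass[12pt]{article}
\usepackage[letterpaper,margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\Leb}{\operatorname{Leb}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
\Large
Duality and Creeping for the Skorokhod Reflection Problem with C\`adl\`ag and L\'evy Inputs, with an Application to Reinsurance

\vspace{1em}
\normalsize
Claude. Autonomous unpublished manuscript
\end{center}

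\begin{abstract}
Baker and Chatterjee studied reflection in the orthant with matrix $\mathrm{Id}-Q$, $Q\ge0$, for inputs made of a non-negative drift and locally finitely many jumps. They showed that a solution survives a jump exactly when the displaced state lies in a dual cone. We treat arbitrary c\`adl\`ag inputs. A duality formula gives the minimal solution and its interval of existence for every $Q$, and the cone criterion remains valid for all inputs if and only if $Q$ has no non-zero non-negative fixed vector. For L\'evy inputs we then ask whether, from almost every initial state, the solution can end only by a jump out of the cone. In the finite variation case this holds if and only if the drift lies in the cone. For general L\'evy inputs we work with regular $Q$, a class containing generic, column-stochastic and $2\times2$ matrices, and give a sufficient condition in the form of an integral test. It is also necessary when, for instance, all proper principal submatrices of $Q$ have spectral radius below one. As an application, a L\'evy risk process has this property for every regular reinsurance agreement if and only if it has no Gaussian component.
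\end{abstract}

\section{Introduction}

We work on a filtered probability space under the usual conditions, and write $\Delta A_t=A_t-A_{t-}$ for the jumps of a c\`adl\`ag path $A$. Let $n\ge2$, let $Q=(q_{ij})$ be a non-negative $n\times n$ matrix with zero diagonal, and put $R=\mathrm{Id}-Q$. Given a c\`adl\`ag input $Y$ with values in $\R^n$, a \emph{solution} on $[0,T]$ or $[0,T)$ is a c\`adl\`ag pair $(X,L)$ with
\begin{equation}\label{eq:sp}
X_t=Y_t+RL_t,\qquad L^i_t=\sup_{s\le t}\Big(Y^i_s-\sum_{j\ne i}q_{ij}L^j_s\Big)_-,\quad 1\le i\le n,
\end{equation}
where $a_-=\max(-a,0)$. Thus $X$ stays in $\R^n_+$, and $L^i$ is non-decreasing and grows only when $X^i=0$. Vectors are compared coordinatewise, $|\cdot|$ is the $\ell^1$ norm, and $\one=(1,\dots,1)^\top$. For a set $I$ of indices, $Q_I$ and $y^I$ are the corresponding principal submatrix and subvector. The spectral radius is denoted by $\rho$.

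\medskip

Baker and Chatterjee \cite{BC25} consider $Y_t=x+ct-Z_t$, where $c\ge0$ and $Z$ moves by finitely many jumps on each bounded interval. They introduce the cones
\[
C=\{u\ge0:R^\top u\le0\},\qquad C^*=\{y:u^\top y\ge0\text{ for all }u\in C\},
\]
and prove that a solution extends from $[0,\tau)$ to $[0,\tau]$ precisely when $X_{\tau-}+\Delta Y_\tau\in C^*$. We call this the \emph{jump criterion}. Going from one jump to the next, they obtain a minimal solution which ends at the first violation of the criterion.

For a general input there is no next jump, and the solution may end although the criterion is never violated. Theorem~\ref{thm:dual} covers all c\`adl\`ag inputs by replacing the single vector $u\in C$ with a decreasing sequence of such vectors. It also identifies the matrices for which the jump criterion still decides whether a solution extends. Theorem~\ref{thm:levy} concerns L\'evy inputs, and gives conditions under which the criterion does, or does not, account for every breakdown.

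\medskip

In the insurance reading of \cite{BC25}, $X^i$ is the capital of firm $i$, $L^i$ is the support it has received, and each unit received by firm $j$ costs firm $i$ the amount $q_{ij}$. The end of the minimal solution is the ruin of the agreement. Our results give the capital needed to avoid ruin, and address whether ruin is always caused by one claim which the firms cannot cover. We return to this in Section~\ref{sec:app}.

\section{Main Results}

If $\rho(Q)<1$, then \eqref{eq:sp} has a global solution for every input \cite{HR81,Rei84}, characterized as a least element \cite{Rei84,CM91}. The theory of completely-$\mathcal S$ matrices (see \cite{BEK91,BB24}) covers no further non-negative $Q$. For $\rho(Q)\ge1$, the closest work besides \cite{BC25} is that of Baker, Hambly and Jettkant \cite{BHJ25}, who characterize the breakdown time for Brownian inputs. Ivanovs and Boxma \cite{IB15} had earlier studied the survival probability of two firms with compound Poisson claims.

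A \emph{chain} $\bu$ on $[0,T]$ consists of times $0\le t_1<\dots<t_N\le T$ and vectors $u_1\ge\dots\ge u_N\ge u_{N+1}=0$. We set
\[
\langle\bu,Y\rangle=\sum_{k=1}^N(u_k-u_{k+1})^\top Y_{t_k},\qquad
m_T(Y)=\inf\big\{\langle\bu,Y\rangle:\ u_k\in C\text{ for all }k,\ |u_1|=1\big\},
\]
where the infimum is over chains on $[0,T]$ and $\inf\emptyset=\infty$. The following pathwise result is proved in Section~\ref{sec:dual}.

\begin{theorem}\label{thm:dual}
Let $Y$ be any c\`adl\`ag path.
\begin{enumerate}[label=(\alph*)]
\item There are an interval $\T$, equal to $[0,\tau^*)$ or $[0,\tau^*]$, and a solution $(X,L)$ on $\T$, such that every solution $(\wt X,\wt L)$ is defined on a subinterval of $\T$ and satisfies $\wt L\ge L$. For every $a\in(0,\infty)^n$ and $T\in\T$,
\begin{equation}\label{eq:formula}
a^\top L_T=\sup\big\{-\langle\bu,Y\rangle:\ \bu\text{ a chain on }[0,T],\ R^\top u_k\le a\text{ for all }k\big\}.
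\end{equation}
For $T\notin\T$ the supremum is infinite.
\item If $m_T(Y)>0$ then $T\in\T$, and if $T\in\T$ then $m_T(Y)\ge0$. If $Y$ has finite variation, then $T\in\T$ if and only if $m_T(Y)\ge0$.
\item The following properties of $Q$ are equivalent.
\begin{enumerate}[label=(\roman*)]
\item There is no non-zero $z\ge0$ with $Qz=z$.
\item For every input and every $T$, we have $T\in\T$ if and only if $m_T(Y)\ge0$.
\item For every input and every solution $(\wt X,\wt L)$ on a bounded interval $[0,T)$, $T>0$, the limit $\wt X_{T-}$ exists, and the solution extends to $[0,T]$ if and only if $\wt X_{T-}+\Delta Y_T\in C^*$.
\end{enumerate}
If (i) fails, then (ii) and (iii) fail for a continuous input.
\end{enumerate}
If $Y$ is an adapted process, then $L$ is adapted and $\tau^*$ is a stopping time.
\end{theorem}

From now on $(X,L)$ denotes this \emph{minimal} solution. Ruin occurs \emph{by a jump} if $0<\tau^*<\infty$, $L_{\tau^*-}$ is finite, and $X_{\tau^*-}+\Delta Y_{\tau^*}\notin C^*$. If $\tau^*<\infty$ and ruin does not occur by a jump, we say that the system \emph{creeps}.

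Let $Y$ be a L\'evy process started at $x\in\R^n_+$, with Gaussian covariance $\Sigma$ and L\'evy measure $\Pi$. We call the jump criterion \emph{exact} if the probability of creeping is zero for Lebesgue-almost every $x$.

A \emph{coalition} is the support $I$ of a non-zero vector of $C$. By the Perron--Frobenius theorem, the minimal coalitions are the minimal sets $I$ with $\rho(Q_I)\ge1$. Let $C_I$ consist of the vectors of $C$ supported in $I$, and let $U_I$ be the finite set of extreme points of $\{u\in C_I:|u|=1\}$. Define
\begin{gather*}
\|y\|_I=\max_{u\in U_I}|u^\top y|,\qquad D_I(y)=\max_{u\in U_I}(u^\top y)_-,\\
G_I(r)=\sum_{u\in U_I}u^\top\Sigma u+\int_{|y|\le1}\|y\|_I\,(\|y\|_I\wedge r)\,\Pi(\dd y).
\end{gather*}
We say that $I$ has \emph{finite variation} if $u^\top Y$ has finite variation for all $u\in U_I$. Otherwise $G_I(r)/r\to\infty$ as $r\downarrow0$. The coalition $I$ \emph{passes the creeping test} if either it has finite variation and $u^\top Y$ has strictly negative drift for some $u\in U_I$, or it has infinite variation and
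\begin{equation}\label{eq:test}
\int_{|y|\le1,\ D_I(y)>0}\frac{D_I(y)^2}{G_I(D_I(y))}\,\Pi(\dd y)<\infty.
\end{equation}

We call $Q$ \emph{regular} if, whenever $Q_S$ is irreducible with $\rho(Q_S)=1$, we have $q_{ij}=0$ for all $i\notin S$ and $j\in S$. This holds if $n=2$, if all column sums equal one, or if no principal submatrix has spectral radius exactly one. In particular, for any $Q$, the matrix $(1+\alpha)Q$ is regular for all but finitely many $\alpha\ge0$.

Finally, a real L\'evy process $\xi$ \emph{creeps downward} if, for some $\eps>0$, with positive probability $\xi-\xi_0$ equals $-\eps$ at its first passage time below $-\eps$. It then does so for every $\eps>0$ (\cite{Mil73}, \cite[Theorem VI.19]{Ber96}). Our second result is proved in Section~\ref{sec:levy}.

\begin{theorem}\label{thm:levy}
Let $Y$ be any L\'evy process in $\R^n$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $Y$ has finite variation and drift $\mu$. For every $Q$, the jump criterion is exact if and only if $\mu\in C^*$.
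\item Let $Q$ be regular. If no coalition passes the creeping test, then the jump criterion is exact. If a minimal coalition $S$ passes it, then the criterion is not exact. In fact, the probability of creeping tends to one as $x^S\to0$, uniformly over $x_j\ge1$, $j\notin S$.
\item The jump criterion is exact for every regular $Q$ if and only if no process $u^\top Y$, where $u\ge0$ has at least two non-zero entries, creeps downward.
\end{enumerate}
\end{theorem}

The two halves of (b) combine to an equivalence in the following cases.

\begin{corollary}\label{cor:iff}
Assume one of the following.
\begin{enumerate}[label=(\roman*)]
\item Every proper principal submatrix of $Q$ has spectral radius below one, as is always the case for $n=2$.
\item No principal submatrix of $Q$ has spectral radius one, and the processes $Y^i-x_i$ have infinite variation and a common law, with any dependence between them.
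\end{enumerate}
Then the jump criterion is exact if and only if no minimal coalition passes the creeping test.
\end{corollary}

\begin{remark}
If $Q$ is irreducible and $\rho(Q)=1$, then $C$ is a ray $\R_+u$ and $u^\top X=u^\top Y$. The problem is then one-dimensional, and \eqref{eq:test} is a form of Vigon's test \cite{Vig02}; see \cite{CP22} for creeping through curves. For $\rho(Q)>1$, the processes $u^\top X$ contain reflection terms and need not be L\'evy processes. Our proof does not use Vigon's theorem. It rests on the concavity of $u^\top X$ in the initial capital.
\end{remark}

\begin{remark}
If $Y_t$ has a density for each $t>0$, then exactness rules out creeping from \emph{every} $x\in(0,\infty)^n$. Indeed, $X=Y$ on $[0,t]$ with probability tending to one as $t\downarrow0$, and we may restart at time $t$ by Lemma~\ref{lem:min}(i). We do not prove this for general $Y$. Also, part (b) gives no verdict when some coalitions pass the test but none of them is minimal.
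\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
In both cases $Q$ is regular. It suffices to show that if a coalition $I$ passes the test, then so does each minimal coalition $S\subseteq I$. In case (i) there is at most one coalition. In case (ii), Lemma~\ref{lem:osc}(ii) shows that $U_I$ spans $\R^I$. Hence $G_I(r)$ is comparable to
\[
\sum_{i\in I}\Big(\Sigma_{ii}+\int_{|y|\le1}|y_i|(|y_i|\wedge r)\,\Pi(\dd y)\Big),
\]
and likewise for $S$. Any two summands differ by $O(r)$, and each of them, divided by $r$, tends to infinity. So both coalitions have infinite variation, and $G_I$ and $G_S$ are comparable on $(0,1]$. Since $D_S\le D_I$ and $r^2/G_I(r)$ is non-decreasing, \eqref{eq:test} passes from $I$ to $S$.
\end{proof}

\section{Increments of the Minimal Solution}

This section constructs the minimal solution and bounds its increments. The letter $K$ denotes finite constants, which may change from line to line and in this section depend only on $Q$. Let $U$ be the set of extreme points of $\{u\in C:|u|=1\}$, and put
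\[
V(y)=\min_{u\in U}u^\top y,\qquad V_I(y)=\min_{u\in U_I}u^\top y.
\]
Then $C^*=\{V\ge0\}$, and $U_I=U\cap C_I$ because $C_I$ is a face of $C$. Note that $C_I$ is also the cone associated with the matrix $Q_I$. For any set $I$ of indices, let
\[
\partial I=\{j\notin I:q_{ij}>0\text{ for some }i\in I\}.
\]
If $w\in C$ has support $I$ and $j\in\partial I$, then the signs of the entries of $R$ give
\begin{equation}\label{eq:enlarge}
(R^\top w)_j<0,\qquad w+\eps e_j\in C\quad\text{for small }\eps>0.
\end{equation}

We begin with a single jump. The feasibility statement below is the argument of \cite{BC25}, and the existence of a least element goes back to \cite{CV72}.

\begin{lemma}\label{lem:static}
The set $\mathcal Z(y)=\{z\ge0:y+Rz\ge0\}$ is non-empty if and only if $y\in C^*$. It then has a least element $\ell(y)$. With $p(y)=y+R\ell(y)$, we have $\ell_i(y)p_i(y)=0$ for all $i$ and $|\ell(y)|\le K|y_-|$. Moreover, $p$ is non-decreasing on $C^*$.
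\end{lemma}

\begin{proof}
The first claim is Farkas's lemma. As $Q\ge0$, the closed set $\mathcal Z(y)$ is stable under coordinatewise minima, so a minimizer of $|z|$ is its least element. If $\ell_i$ and $p_i$ were both positive, we could decrease $\ell_i$.

Let $J$ be the support of $\ell(y)$. If $\rho(Q_J)\ge1$, then a Perron vector $z\ge0$ of $Q_J$, extended by zero, has $Rz\le0$. Thus $\ell(y)-\eps z\in\mathcal Z(y)$ for small $\eps>0$, which is impossible. So $\rho(Q_J)<1$, $R_J^{-1}\ge0$, and $\ell(y)^J=-R_J^{-1}y^J\le R_J^{-1}y^J_-$.

If $y'\le y$, then $\mathcal Z(y')\subseteq\mathcal Z(y)$ and so $\ell(y')\ge\ell(y)$. If $\ell_i(y')>0$, then $p_i(y')=0\le p_i(y)$. Otherwise $p_i(y')=y'_i-(Q\ell(y'))_i\le p_i(y)$.
\end{proof}

A \emph{supersolution} on $[0,T]$ is a non-decreasing function $M:[0,T]\to\R^n_+$ with $Y+RM\ge0$. It need not be right-continuous. Every solution gives a supersolution. As in \cite{HR81,CRS23}, we iterate a monotone operator:
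\[
\Gamma[M]^i_t=\sup_{s\le t}\big(Y^i_s-(QM_s)^i\big)_-,\qquad L=\lim_{k\to\infty}\Gamma^k[0],\qquad \T=\{t:|L_t|<\infty\}.
\]
The iterates increase with $k$, and are c\`adl\`ag and non-decreasing in $t$. They are adapted if $Y$ is, and then $\tau^*=\inf\{t:|L_t|=\infty\}$ is a stopping time. The construction is jointly measurable in time and the input.

\begin{lemma}\label{lem:min}
The pair $(Y+RL,L)$ is a solution on $\T$. If $M$ is a supersolution on $[0,T]$, then $T\in\T$ and $L\le M$. Moreover, the following hold for $s\in\T$ and $t>s$.
\begin{enumerate}[label=(\roman*)]
\item $L_{s+\cdot}-L_s$ is the minimal solution for the input $X_s+Y_{s+\cdot}-Y_s$, and the maximal intervals correspond.
\item If $L_{t-}$ is finite, then $t\in\T$ if and only if $X_{t-}+\Delta Y_t\in C^*$. In that case $\Delta L_t=\ell(X_{t-}+\Delta Y_t)$.
\item If $V(X_s)\ge\eps$ and $Y-Y_s\ge-\eps\one$ on $[s,t]$, then $t\in\T$ and $L_t-L_s\le\ell(X_s-\eps\one)$.
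\item If $t\in\T$ and $L^j_t=L^j_s$ for all $j\in\partial I$, then on $[s,t]$ the function $L^I-L^I_s$ is the minimal solution for the matrix $Q_I$ and the input $X^I_s+Y^I-Y^I_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
A supersolution satisfies $\Gamma[M]\le M$, so it dominates every iterate. Interchanging suprema gives $L=\Gamma[L]$ on $\T$.

To check right-continuity at $t<\tau^*$, put $z=L_{t+}-L_t$. The fixed point equation gives $L^i_{t+}=\max(L^i_t,(QL_{t+})^i-Y^i_t)$. If $z_i>0$, it follows that $(Rz)_i=-X^i_t\le0$. If $z_i=0$, then $(Rz)_i\le0$ as well. Hence subtracting $z$ from $L$ at all times after $t$ leaves a supersolution, and so $z=0$.

For (i), the function $L_{s+\cdot}-L_s$ is a supersolution for the new input. Conversely, if $M$ is such a supersolution, then following $L$ before time $s$ and $L_s+M_{\cdot-s}$ from time $s$ onward gives a supersolution for $Y$. Part (ii) follows from the same gluing and Lemma~\ref{lem:static}. In (iii), the constant $\ell(X_s-\eps\one)$ is a supersolution for the new input. In (iv), the iterates for the new input vanish on $\partial I$, because their limit does. Their $I$-components are therefore the iterates for $Q_I$.
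\end{proof}

For any solution, \eqref{eq:sp} gives $-Y^i_t\le(R\wt L_t)^i\le\sup_{s\le t}|Y^i_s|$. If $Q$ has no non-zero fixed vector $z\ge0$, then $|z|\le K|Rz|$ on $\R^n_+$ by compactness, and thus
\begin{equation}\label{eq:apriori}
|\wt L_t|\le K\sup_{s\le t}|Y_s|.
\end{equation}
For the minimal solution we need a bound which does not involve the initial state. The induction on dimension used below is familiar from the completely-$\mathcal S$ case \cite{BEK91}.

\begin{lemma}\label{lem:osc}
Let $Q$ be regular, and let $F$ be the union of the sets $S$ for which $Q_S$ is irreducible and $\rho(Q_S)=1$. Let $s<t$ belong to $\T$, and let $I$ be a coalition.
\begin{enumerate}[label=(\roman*)]
\item The increments over $[s,t]$ of $X^j$ for $j\notin F$, and of $u^\top X$ for $u\in U$, are at most $K\sup_{[s,t]}|Y-Y_s|$ in absolute value.
\item We have $\partial I\cap F=\emptyset$, and the span of $U_I$ contains $\R^{I\setminus F}$.
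\item If $L^j_t=L^j_s$ for all $j\in\partial I$, then $\|X_t-X_s\|_I\le K\sup_{[s,t]}\|Y-Y_s\|_I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that no principal submatrix of $Q$ has spectral radius one. Put $\omega=\sup_{[s,t]}|Y-Y_s|$. We prove by induction on the dimension that
\begin{equation}\label{eq:osc}
|L_t-L_s|\le K\omega.
\end{equation}
This is clear in dimension one. By Lemma~\ref{lem:min}(i), we may take $s=0$ and $Y_0\ge0$. Let $K'$ be a constant that works for all proper principal submatrices.

Suppose that $Y^i_0\ge(1+K'\max_{j}q_{ij})\omega$ for some $i$, and delete this coordinate. The remaining components of $L$ form a supersolution of the reduced problem, so its minimal solution $L'$ exists on $[0,t]$ and satisfies $|L'_t|\le K'\omega$. Extended by zero, $L'$ is a supersolution of the full problem, which gives \eqref{eq:osc}. If there is no such $i$, then $\sup_{[0,t]}|Y|\le K\omega$. Now \eqref{eq:apriori} applies, because the support $A$ of a non-zero fixed vector $z\ge0$ would have $\rho(Q_A)=1$. This proves \eqref{eq:osc}.

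Now let $Q$ be regular. No principal submatrix of $Q_{F^c}$ has spectral radius one, and $\partial(F^c)=\emptyset$. By Lemma~\ref{lem:min}(iv), the bound \eqref{eq:osc} holds for $L^{F^c}$. Each $j\in F$ lies in the support of a vector $z\ge0$ with $Rz=0$, namely the Perron vector of a set $S\ni j$ as in the statement. Hence
\begin{equation}\label{eq:neutral}
(R^\top u)_j=0\qquad\text{for }u\in C,\ j\in F.
\end{equation}
So $L^F$ enters neither $X^{F^c}$ nor $u^\top X$, which proves (i).

The first claim in (ii) follows from \eqref{eq:enlarge} and \eqref{eq:neutral}. Put $J=I\setminus F$, and take $w\in C$ with support $I$. The kernel of $R_J$ contains no non-zero $z\ge0$. By Gordan's theorem of the alternative, the open set of $v\in\R^J$ for which all entries of $R_J^\top v$ are negative is non-empty. Extend such a $v$ by zero. Then $(R^\top v)_j=0$ for $j\in F$, so $w+\eps v\in C_I$ for small $\eps>0$. Thus the span of $C_I$ contains an open subset of $\R^J$.

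For (iii), note that $\partial J\subseteq\partial I$. Lemma~\ref{lem:min}(iv), \eqref{eq:osc} and (ii) give
\[
|L^J_t-L^J_s|\le K\sup_{[s,t]}|Y^J-Y^J_s|\le K\sup_{[s,t]}\|Y-Y_s\|_I .
\]
For $u\in U_I$ we have $(R^\top u)_j=0$ unless $j\in J\cup\partial I$, and the claim follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:dual}}\label{sec:dual}

We approximate the minimal solution from below by finite linear programs, and dualize these.

\begin{proof}
For $\pi=\{t_1<\dots<t_N=T\}\subseteq[0,T]$, consider the constraints
\begin{equation}\label{eq:LP}
0\le z_1\le\dots\le z_N,\qquad Y_{t_k}+Rz_k\ge0\quad(1\le k\le N).
\end{equation}
If they are feasible, then by induction and Lemma~\ref{lem:static} their least solution is
\begin{equation}\label{eq:rec}
z_0=0,\qquad z_k=z_{k-1}+\ell(Y_{t_k}+Rz_{k-1}).
\end{equation}
Write $z^\pi(t_k)=z_k$. These vectors increase when $\pi$ is refined, and they are bounded by $L$ if $T\in\T$. Conversely, suppose that all the programs are feasible and $z^\pi(T)$ is bounded. Then the limit of $z^\pi$ under refinement is a supersolution, so it equals $L$. Hence $T\in\T$ exactly in this case, and then $L_t=\lim_\pi z^\pi(t)$.

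\medskip

(a) Minimality is Lemma~\ref{lem:min}. For $a\ge0$, minimize $a^\top z_N$ under \eqref{eq:LP}, using the increments $z_k-z_{k-1}\ge0$ as variables. The dual problem is to maximize $-\sum_k\lambda_k^\top Y_{t_k}$ over $\lambda_k\ge0$, subject to $R^\top u_k\le a$ for $u_k=\lambda_k+\dots+\lambda_N$. These $u_k$ form a chain, and the objective is $-\langle\bu,Y\rangle$. The zero chain is feasible, so the two values agree, and they are infinite exactly when \eqref{eq:LP} is infeasible. For $a\in(0,\infty)^n$, taking the supremum over $\pi$ proves (a).

\medskip

(b) The case $a=0$ shows that
\begin{equation}\label{eq:feas}
m_T(Y)\ge0\quad\Longleftrightarrow\quad\text{\eqref{eq:LP} is feasible for every }\pi.
\end{equation}
In particular, $T\in\T$ implies $m_T(Y)\ge0$. Suppose that $0<\eps<m_T(Y)$. Then $m_T(Y-\eps\one)=m_T(Y)-\eps>0$. Choose $\pi\ni0$ such that $Y\ge Y_{t_k}-\eps\one$ on each $[t_k,t_{k+1})$. A feasible point for $Y-\eps\one$, extended to a step function, is a supersolution for $Y$. So $T\in\T$.

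If $m_T(Y)\ge0$, then \eqref{eq:rec} and Lemma~\ref{lem:static} give
\[
|z^\pi(T)|\le K\Big(|Y_{t_1}|+\sum_{k\ge2}|Y_{t_k}-Y_{t_{k-1}}|\Big).
\]
This is bounded when $Y$ has finite variation.

\medskip

(c) Assume (i), and let $m_T(Y)\ge0$. If $z^i_N=0$, then $(Rz_N)^i\le0$. Otherwise, let $k$ be the last step at which $z^i$ increases. Then $(Rz_N)^i\le(Rz_k)^i=-Y^i_{t_k}$. Since also $Rz_N\ge-Y_T$, the vectors $Rz^\pi(T)$ are bounded. By (i), so are the $z^\pi(T)$, which proves (ii).

In (iii), the limit $\wt L_{T-}$ is finite by \eqref{eq:apriori}. Put $y=\wt X_{T-}+\Delta Y_T$. The jump of any extension lies in $\mathcal Z(y)$, so it requires $y\in C^*$. If $y\in C^*$, then the relation $\ell_i(y)p_i(y)=0$ shows that $\wt L_T=\wt L_{T-}+\ell(y)$ satisfies \eqref{eq:sp}.

Now suppose that $Qz=z$, where $z\ge0$ has support $A\ne\emptyset$. Choose a minimal non-empty $S\subseteq A$ such that $q_{ij}=0$ for $i\in S$ and $j\in A\setminus S$. Then $Q_S$ is irreducible and $Q_Sz^S=z^S$. Since the diagonal vanishes, we may assume that $1,2\in S$. By the Perron--Frobenius theorem, $z^S$ spans the kernel of $R_S$, and $v^\top R_S=0$ for a strictly positive $v$.

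Let $\xi_t=(1-t)\sin(\pi/(1-t))$ for $t<1$, and $\xi_t=0$ afterwards. This path is continuous and has infinite variation on $[0,1]$. Put
\[
Y_t=-\xi_tRe_1,\qquad \wt L_t=\xi_te_1+\frac{z}{z_1}\int_0^t|\xi'_s|\,\dd s\quad(t<1).
\]
Then $\wt L$ is non-decreasing and $Y+R\wt L=0$, so we have a solution on $[0,1)$ with $\wt X\equiv0$. Hence $\wt X_{1-}+\Delta Y_1=0\in C^*$. Also $m_t(Y)\ge0$ for $t<1$, and so $m_1(Y)\ge0$ by continuity of $Y$.

Suppose that $M$ is a supersolution on $[0,1]$. Then $R_S(M^S-\xi e_1)\ge0$, and multiplying by $v^\top$ shows that equality holds. So $M^S_t-\xi_te_1$ is a multiple of $z^S$ for each $t$. It follows that $\xi=M^1-(z_1/z_2)M^2$ has finite variation, a contradiction. Thus $1\notin\T$, and both (ii) and (iii) fail.
\end{proof}

The last example is related to the infinite local times which arise for reflection in an interval that shrinks to a point \cite{BKR09}.

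We also record how the solution depends on the initial capital; for $\rho(Q)<1$, comparison results of this kind appear in \cite{KW96}. A superscript $\theta\in\R$ refers to the input $Y+\theta\one$.

\begin{lemma}\label{lem:theta}
For fixed $t$, the set $\{\theta:t\in\T^\theta\}$ is a half-line unbounded above. On it, $\theta\mapsto X^\theta_t$ is non-decreasing, and for each $u\in C$ the function $u^\top X^\theta_t-\theta|u|$ is concave and non-decreasing. Consequently $V(X_t)\ge m_t(Y)$ for $t\in\T$, and for every coalition $I$ and $r>0$,
\begin{equation}\label{eq:slope}
\Leb\{\theta:t\in\T^\theta,\ V_I(X^\theta_t)<r\}\le r.
\end{equation}
\end{lemma}

\begin{proof}
A supersolution for $\theta$ is one for every larger value, and convex combinations of supersolutions are supersolutions for the combined inputs. So $L^\theta_t$ is non-increasing and convex in $\theta$, and it vanishes for large $\theta$. Since $u^\top R\le0$, the claim on $u^\top X^\theta_t$ follows, and with it \eqref{eq:slope}.

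The states $x_k=Y_{t_k}+Rz_k$ in \eqref{eq:rec} satisfy $x_1=p(Y_{t_1})$ and $x_k=p(x_{k-1}+Y_{t_k}-Y_{t_{k-1}})$. They are non-decreasing in $\theta$ by Lemma~\ref{lem:static}, and hence so is their limit $X^\theta_t$. Finally, if $0<\eps<m_t(Y)$, then $t\in\T^{-\eps}$ and $V(X_t)\ge V(X^{-\eps}_t)+\eps\ge\eps$.
\end{proof}

\section{Proof of Theorem~\ref{thm:levy}}\label{sec:levy}

We assume that $C\ne\{0\}$, since otherwise $\tau^*=\infty$. Fix $x\ge0$, and consider the inputs $Y+\theta\one$ for $\theta>0$, usually omitting the superscript. By Fubini's theorem, exactness follows if, for each $x$, the system creeps only on a $\Leb\otimes\bP$-null set of pairs $(\theta,\omega)$.

For each coalition $I$, fix $w_I=\sum_{u\in U_I}\lambda_uu$ with $\lambda_u\in[1,2]$. We choose the weights so that $w_I^\top\Sigma w_I>0$, unless $u^\top\Sigma u=0$ for all $u\in U_I$. Define
\[
\sigma=\sup\Big\{t\in\T:\inf_{[0,t]}V(X)>0\Big\}\le\tau^*.
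\]
Since $V(X_0)\ge\theta$, Lemma~\ref{lem:min}(iii) gives $\sigma>0$. We first show that a creeping system exhausts the capital of some coalition.

\begin{lemma}\label{lem:approach}
For each path of $Y$ and all but countably many $\theta>0$, creeping implies that $\inf_{[0,\sigma)}V(X)=0$. If $Q$ is regular, there is then a coalition $I$ such that
\begin{equation}\label{eq:corner}
\sigma<\infty,\qquad X^I_{\sigma-}=0,\qquad X^j_{\sigma-}>0\quad\text{for all }j\in\partial I.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that the system creeps and the infimum is positive. By Lemma~\ref{lem:min}(iii), applied at a time just before $\sigma$, the limit $L_{\sigma-}$ is finite. As ruin is not by a jump, Lemma~\ref{lem:min}(ii) gives $\sigma\in\T$. If $V(X_\sigma)>0$, then Lemma~\ref{lem:min}(iii) and right-continuity contradict the definition of $\sigma$. So $V(X_\sigma)=0$, and $\sigma$ is a jump time of $Y$ by Lemma~\ref{lem:min}(ii). For each of the countably many jump times $t$, Lemma~\ref{lem:theta} shows that at most one $\theta$ has $V(X^\theta_t)=0$. This proves the first claim.

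Let $Q$ be regular. By Lemma~\ref{lem:osc}(i), each $u^\top X$ with $u\in U$, and each $X^j$ with $j\notin F$, has a left limit at $\sigma$. Let $I$ be the union of the supports of those $u\in U$ for which this limit is zero. Then $I$ is a coalition and $X^I_{\sigma-}=0$. Suppose that $X^j_{\sigma-}=0$ for some $j\in\partial I$. By \eqref{eq:enlarge}, $w_I+\eps e_j$ is a positive combination of elements $u\in U$. Each of them has $u^\top X_t\to0$ as $t\uparrow\sigma$, and one of them has $u_j>0$. This contradicts $j\notin I$.
\end{proof}

The next lemma handles coalitions of finite variation by a pathwise argument.

\begin{lemma}\label{lem:fv}
Let $I$ be a coalition of finite variation which does not pass the creeping test. Almost surely, the following conditions hold together only for a null set of $\theta>0$: $\sigma<\infty$, $\inf_{[0,\sigma)}V_I(X)=0$, and $L^{\partial I}$ is constant on $[s_0,\sigma)$ for some $s_0<\sigma$.
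\end{lemma}

\begin{proof}
Take such a $\theta$, and put $f=V_I(X)$. For $s_0\le s<t<\sigma$, Lemma~\ref{lem:min}(iv) reduces the system on $[s,t]$ to the matrix $Q_I$. A chain on $[s,t]$ in $C_I$ with $|u_1|=1$ gives the restarted input the value
\[
u_1^\top X_s+\sum_{k}u_k^\top(Y_{t_k}-Y_{t_{k-1}}),\qquad t_0=s.
\]
Here $|u_k|\le1$, and each $u_k^\top Y$ has non-negative drift. The inequality $V(X_t)\ge m_t$ of Lemma~\ref{lem:theta}, applied to the reduced system, therefore gives
\[
f(t)-f(s)\ge-\sum_{s<t'\le t}\|\Delta Y_{t'}\|_I .
\]
The same inequality holds for $f\wedge r$. So $f\wedge r$ has locally finite variation, and its continuous part is non-decreasing. If $r<f(s_0)$, it starts at $r$ and has infimum zero, so its negative jumps add up to at least $r$. If moreover $\sigma\le T$, this gives
\[
1\le\frac1r\sum_{t\le T}(\|\Delta Y_t\|_I\wedge r)\,1\{t\in\T^\theta,\ V_I(X^\theta_t)<r\}.
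\]
By \eqref{eq:slope}, the integral of the right side over $\theta$ is at most $\sum_{t\le T}\|\Delta Y_t\|_I\wedge r$, which tends to zero with $r$. Fatou's lemma completes the proof.
\end{proof}

For infinite variation, we bound from below the time spent near the corner $X^I=0$, and then count the fatal jumps which arrive during that time. The difficulty is that $X^I$ may skip many scales in one jump. Averaging over $\theta$ and using concavity removes this difficulty.

\begin{lemma}\label{lem:nec}
Let $Q$ be regular, and let $I$ be a coalition of infinite variation. If \eqref{eq:corner} holds on a set of positive $\Leb\otimes\bP$-measure, then $I$ satisfies \eqref{eq:test}.
\end{lemma}

\begin{proof}
We drop the subscript $I$ and put $W=w^\top X$, so that $W\ge u^\top X\ge V(X)$ for $u\in U_I$. There are $\Theta,T,\eta>0$ for which the set
\[
E=\{\theta<\Theta,\ \sigma<T,\ W_{\sigma-}=0,\ X^j_{\sigma-}>\eta\text{ for }j\in\partial I\}
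\]
has positive measure. Let $\nu$ be the restriction of $\Leb\otimes\bP$ to $0<\theta<\Theta+1$, and write $\nu[\cdot]$ for its integral. Fix $K\ge1$ such that Lemma~\ref{lem:osc}(i) holds, and such that Lemma~\ref{lem:osc}(iii) holds with $|W_t-W_s|$ on the left. For $0<r<1/2$, define subsets of $\R^n_+$ by
\begin{align*}
A_r&=\{y:r\le w^\top y\le2r,\ y_j\ge\eta\text{ for }j\in\partial I\},\\
B_r&=\{y:w^\top y<r,\ y_j\ge\eta\text{ for }j\in\partial I\}.
\end{align*}
Call $s$ a \emph{large jump time} if $\|\Delta Y_s\|\ge r/K$. These times do not depend on $\theta$. Call $s\in\T\cap[0,T]$ a \emph{visit} if $X_s\in A_r$, and $s$ is either the first entrance time of $A_r$ or a large jump time. Let $N_r$ be the number of visits.

\medskip

\emph{Step 1: $\liminf_{r\downarrow0}\nu[N_r]\ge\nu(E)/2$.} On $E$, let $s$ be the first time at which $W\le2r$. Then $s<\sigma$, and $s\to\sigma$ as $r\downarrow0$. So for small $r$ we have $s>0$, and $X^j>\eta$ near $s$ for $j\in\partial I$. Either $X_s\in A_r$, or $X_s\in B_r$ and $|\Delta W_s|>r$. In the second case, $s$ is a large jump time by Lemma~\ref{lem:osc}(iii). By Fatou's lemma, it suffices to prove that for each path and each fixed $s$,
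\begin{equation}\label{eq:skip}
\Leb\{\theta\in(0,\Theta):X^\theta_s\in B_r\}\le\Leb\{\theta\in(0,\Theta+1):X^\theta_s\in A_r\},
\end{equation}
where $s\in\T^\theta$ is understood. Indeed, after summing \eqref{eq:skip} over the large jump times $s\le T$, each of the two cases has measure at most $\nu[N_r]$.

Suppose that the left side of \eqref{eq:skip} is positive. By Lemma~\ref{lem:theta}, $g(\theta)=W^\theta_s$ is concave, non-negative, and increases at rate at least one. It therefore takes the values $r$ and $2r$ at points $\theta_1<\theta_2<\Theta+1$. For any $\theta_0$ in the set on the left, we have $\theta_0<\theta_1$, and concavity gives
\[
\frac r{\theta_1-\theta_0}\ge\frac{r-g(\theta_0)}{\theta_1-\theta_0}\ge\frac r{\theta_2-\theta_1}.
\]
So the left side is at most $\theta_2-\theta_1$. Since $X^\theta_s$ is non-decreasing in $\theta$, the set on the right contains $[\theta_1,\theta_2]$. This proves \eqref{eq:skip}.

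\medskip

\emph{Step 2: the occupation time.} Put $h=c_0r^2/G(r)$, which tends to zero with $r$. Call a visit $s$ \emph{good} if
\[
\sup_{[s,s+h]}\|Y-Y_s\|<\frac r{2K},\qquad \sup_{[s,s+h]}|Y-Y_s|<\frac\eta{2K}.
\]
We use the usual truncation estimate (compare \cite{Pru81}). Jumps with $\|y\|>r$ or $|y|>1$ have rate at most $G(r)/r^2+O(1)$. After their removal, each $u^\top Y$ with $u\in U_I$ is a martingale with variance rate at most $G(r)$, plus a drift of size at most $G(r)/r+O(1)$. Recall that $G(r)/r\to\infty$. By Doob's inequality, we can fix $c_0>0$ so that, for all small $r$, each visit is good with conditional probability at least $1/2$. The successive visits are stopping times, so the number $N'_r$ of good visits satisfies $\nu[N'_r]\ge\nu[N_r]/2$.

Let $s$ be a good visit. On $[s,s+h]\cap\T$, Lemma~\ref{lem:osc}(i) and (ii) give $X^j\ge\eta/2$ for $j\in\partial I$. Hence $L^{\partial I}$ is constant there, and Lemma~\ref{lem:osc}(iii) gives $r/2\le W\le5r/2$. The interval $(s,s+h]$ contains no large jump time, so the intervals belonging to different good visits are disjoint.

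At most one of these intervals is not contained in $\T$. If there is one, then $\tau^*<\infty$ and $\overline W\in[r/2,5r/2]$. Here $\overline W=W_{\tau^*}$ if $\tau^*\in\T$, and $\overline W=W_{\tau^*-}$ otherwise. Since $\overline W$ does not depend on $r$, the $\nu$-measure of this event tends to zero with $r$. Writing $O(r)=\int_0^{\tau^*}1\{W_t<r\}\,\dd t$, we conclude that for all small $r$,
\begin{equation}\label{eq:occ}
\nu[O(3r)]\ge\frac{\nu(E)}5\cdot\frac{c_0r^2}{G(r)}.
\end{equation}

\medskip

\emph{Step 3: the fatal jumps.} For $0<t<\tau^*$ we have $X_{t-}+\Delta Y_t\in C^*$, and so $D(\Delta Y_t)\le W_{t-}$. Thus at most one $t\in(0,\tau^*]$ has $D(\Delta Y_t)>W_{t-}$. The compensation formula gives
\[
\Theta+1\ge\nu\Big[\int_0^{\tau^*}\Pi\{y:D(y)>W_t\}\,\dd t\Big]=\int\nu[O(D(y))]\,\Pi(\dd y).
\]
By \eqref{eq:occ} and the monotonicity of $G$, the integral in \eqref{eq:test} converges over the region where $D(y)$ is small. The remaining region has finite $\Pi$-measure, and the integrand is bounded on it.
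\end{proof}

The last lemma goes in the opposite direction.

\begin{lemma}\label{lem:suf}
Let the coalition $I$ pass the creeping test. There is a non-zero $v\in C_I$ with the following property. Let $\tau$ be a stopping time, and let $W\ge0$ be adapted and c\`adl\`ag on $[0,\tau)$, with $W_0\le\eps$ and $W-v^\top Y$ non-increasing. Then for fixed $t_0>0$ and $\kappa\ge1$,
\[
\bP(\tau>t_0)+\bP\big(0<\tau<\infty,\ \kappa D_I(\Delta Y_\tau)>W_{\tau-}\big)\longrightarrow0\quad\text{as }\eps\downarrow0,
\]
uniformly over all such $(W,\tau)$.
\end{lemma}

\begin{proof}
We again drop the subscript $I$. We first find $v$, a constant $c_1>0$, and times $h(r)\to0$ such that $\xi=v^\top(Y-Y_0)$ satisfies
\begin{equation}\label{eq:down}
\bP(\xi_{h(r)}<-r)\ge c_1\qquad\text{for all small }r.
\end{equation}
In the finite variation case, take $v\in U_I$ for which $\xi$ has drift $-\beta<0$, and $h(r)=2r/\beta$. Then \eqref{eq:down} holds because $\xi_t/t\to-\beta$ in probability as $t\downarrow0$.

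In the infinite variation case, take $v=w$ and write $\phi_r(a)=a(a\wedge r)$. Both $G(r)$ and $r/G(r)$ are non-decreasing, so $\phi_r(a)/G(r)\le a^2/G(a)$ for all $a,r>0$. Also $\phi_r(a)/G(r)\to0$ as $r\downarrow0$. By \eqref{eq:test} and dominated convergence,
\begin{equation}\label{eq:small}
\int_{|y|\le1}\phi_r(D(y))\,\Pi(\dd y)=o(G(r)).
\end{equation}
Since $u^\top y\ge-D(y)$ for all $u\in U_I$, we have
\[
(w^\top y)_-\le KD(y),\qquad \|y\|\le K\big((w^\top y)_++D(y)\big).
\]
With \eqref{eq:small} and the choice of $w$, this shows that for small $r$,
\begin{equation}\label{eq:comp}
w^\top\Sigma w+\int_{|y|\le1}\phi_r((w^\top y)_+)\,\Pi(\dd y)\asymp G(r),
\end{equation}
where $\asymp$ means that the ratio is bounded above and away from zero.

Let $\xi'$ be obtained from $\xi$ by deleting the jumps for which $|y|>1$ or $w^\top y<-r$. By \eqref{eq:small}, its mean at time one is $o(G(r)/r)$. For $\lambda\in\{1/r,2/r\}$, the exponent $\psi(\lambda)=\log\E e^{-\lambda\xi'_1}$ is therefore
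\[
\frac{\lambda^2}2w^\top\Sigma w+\int_{|y|\le1,\ w^\top y\ge-r}\big(e^{-\lambda w^\top y}-1+\lambda w^\top y\big)\,\Pi(\dd y)+o\Big(\frac{G(r)}{r^2}\Big).
\]
We have $e^{-a}-1+a\asymp a^2\wedge|a|$ for $a\ge-2$. So \eqref{eq:small} and \eqref{eq:comp} give $\psi(1/r)\asymp\psi(2/r)\asymp G(r)/r^2$.

Put $h(r)=2/\psi(1/r)\le Kr^2/G(r)$. The variable $\exp(-\xi'_{h(r)}/r)$ has mean $e^2$ and bounded second moment. By the Paley--Zygmund inequality, it exceeds $e$ with probability bounded away from zero. On the independent event that no jump with $|y|>1$ occurs by time $h(r)$, we have $\xi_{h(r)}\le\xi'_{h(r)}$. This proves \eqref{eq:down}. In both cases, $y\mapsto h(\kappa D(y))$ is $\Pi$-integrable near the origin, with $h(0)=0$.

\medskip

Let $T_\eps=\inf\{t:\xi_t<-\eps\}$. By \eqref{eq:down} and Blumenthal's zero-one law, $T_\eps\downarrow0$ almost surely as $\eps\downarrow0$. Since $\tau\le T_\eps$, the first probability in the statement tends to zero.

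If $W_s\le r$ at a stopping time $s<\tau$, then \eqref{eq:down} forces $\tau\le s+h(r)$ with conditional probability at least $c_1$. Apply this at the first time at which $W\le r$, then at the first such time at least $h(r)$ later, and so on. We obtain $\E\int_0^\tau1\{W_t<r\}\,\dd t\le h(r)/c_1$ for small $r$. By compensation,
\[
\bP\big(0<\tau\le1,\ \kappa D(\Delta Y_\tau)>W_{\tau-}\big)\le\int\E\Big[\int_0^{\tau\wedge1}1\{W_t<\kappa D(y)\}\,\dd t\Big]\,\Pi(\dd y).
\]
The integrand is at most $\E[T_\eps\wedge1]$, and for small $|y|$ it is also at most $h(\kappa D(y))/c_1$. Neither bound depends on $(W,\tau)$, so dominated convergence completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:levy}]
(a) Let $I$ be the union of all coalitions. It is a coalition with $V_I=V$, and $\partial I=\emptyset$ by \eqref{eq:enlarge}. If $\mu\in C^*$, then Lemmas~\ref{lem:approach} and~\ref{lem:fv} give exactness.

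Otherwise $u^\top\mu=-\beta<0$ for some $u\in U$. The process $J_t=\sum_{s\le t}|\Delta Y_s|$ is a subordinator without drift, so we can fix $t>0$ with $\bP(J_t\le\beta t/4)>0$. Work on this event, and let $|x|\le\beta t/4$. Then $u^\top Y_t\le-\beta t/2$, so every $\theta\in(0,\beta t/2)$ leads to ruin by time $t$. Ruin by a jump at time $s$ requires $0\le V(X^\theta_{s-})<|\Delta Y_s|$. By Lemma~\ref{lem:theta}, $V(X^\theta_{s-})$ increases in $\theta$ at rate at least one, so such $\theta$ form a set of measure at most $|\Delta Y_s|$. Hence the system creeps for a set of $\theta$ of measure at least $\beta t/4$. Integrating over $x$ shows that the criterion is not exact.

\medskip

(b) Suppose that no coalition passes the test. By Lemmas~\ref{lem:fv} and~\ref{lem:nec}, \eqref{eq:corner} holds only on a null set, for every $I$. Lemma~\ref{lem:approach} then gives exactness.

Now let a minimal coalition $S$ pass the test. Take $v$ from Lemma~\ref{lem:suf}, and put $W=v^\top X$ and $\tau=\tau^*$. Every $u\in U_S$ has support $S$, so there is $\kappa\ge1$ with $v\le\kappa u$ for all $u\in U_S$. As $x^S\to0$, the lemma shows that $\tau^*\to0$ in probability.

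If ruin is by a jump, then $u^\top(X_{\tau^*-}+\Delta Y_{\tau^*})<0$ for some $u\in U$. If $u\in U_S$, this implies $\kappa D_S(\Delta Y_{\tau^*})>W_{\tau^*-}$, which has vanishing probability by the lemma. If $u\notin U_S$, then $u^\top x$ is bounded away from zero, because $x_j\ge1$ outside $S$. By Lemma~\ref{lem:osc}(i), $\sup_{t\le\tau^*}|Y_t-x|$ must then exceed a fixed positive constant. This too has vanishing probability.

\medskip

(c) Suppose that the criterion is not exact for some regular $Q$. By (b), some coalition $I$ passes the test. Apply Lemma~\ref{lem:suf} with $W=\eps+v^\top(Y-Y_0)$, $\tau=\inf\{t:W_t<0\}$, and $\kappa=\max(1,|v|)$. Since $(v^\top y)_-\le\kappa D_I(y)$, we obtain $\bP(\tau<\infty,\,W_\tau=0)>0$ for small $\eps$. So $v^\top Y$ creeps downward. The vector $v$ has at least two non-zero entries, because $Q$ has zero diagonal.

Conversely, let $u^\top Y$ creep downward. Order the support of $u$ cyclically, put $q_{ij}=u_j/u_i$ when $i$ is the successor of $j$, and set all other entries to zero. This matrix is regular, $C=\R_+u$, and $u^\top X=u^\top Y$. For $x\in(0,\infty)^n$, let $T_0=\inf\{t:u^\top Y_t<0\}$. With positive probability, $T_0<\infty$ and $u^\top Y_{T_0}=0$. On this event $\tau^*\le T_0$ and $u^\top Y_{\tau^*}\ge0$, so the system creeps.
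\end{proof}

\section{Application to Reinsurance}\label{sec:app}

By Theorem~\ref{thm:dual}(b), the number $(m_T(Y))_-$ is the infimum of the extra initial capital per firm which keeps the agreement alive through time $T$. Single vectors of $C$ do not suffice to compute it. Take $n=2$ and $q_{12}=q_{21}=2$, and let the input pass through $(-1,2)$ and later $(2,-1)$. Both points lie in $C^*$. However, the chain $u_1=(4,2)$, $u_2=(1,2)$ lies in $C$ and has $\langle\bu,Y\rangle=-3$, so the firms are ruined.

\medskip

Call $Y$ a \emph{L\'evy risk process} if its coordinates have no positive jumps, and those of finite variation have non-negative drift. The claims may be dependent, and of infinite activity or infinite variation.

\begin{corollary}\label{cor:risk}
For a L\'evy risk process, the jump criterion is exact for every regular $Q$ if and only if $\Sigma=0$. If $Y$ has finite variation, it is exact for every $Q$. If $\Sigma$ is positive definite, it is not exact for any regular $Q$ with $\rho(Q)\ge1$.
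\end{corollary}

\begin{proof}
Let $\Sigma=0$, and let $I$ be a coalition. Since all jumps are non-positive, $D_I(y)=\|y\|_I\asymp|y^I|$ for $\Pi$-almost every $y$. If $I$ has finite variation, then so does $Y^I$, and its drift is non-negative. If $I$ has infinite variation, then the left side of \eqref{eq:small} equals $G_I(r)$, so \eqref{eq:test} cannot hold. Thus no coalition passes the test, and Theorem~\ref{thm:levy}(b) applies.

If $u^\top\Sigma u>0$ for some $u\in U_I$, then $G_I$ is bounded away from zero and \eqref{eq:test} holds. This proves the last claim. It also proves the necessity of $\Sigma=0$: take the cyclic matrix from the proof of Theorem~\ref{thm:levy}(c), for a strictly positive $u$ with $u^\top\Sigma u>0$. The finite variation statement follows from Theorem~\ref{thm:levy}(a), since $\R^n_+\subseteq C^*$.
\end{proof}

When gains are possible, the level of friction can decide how ruin occurs. Let $n=2$ and $q_{12}=q_{21}=q\ge1$, so that $C$ is generated by $(q,1)$ and $(1,q)$. Let
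\[
Y_t=x+\xi^1_t\,(2,-1)^\top+\xi^2_t\,(-1,2)^\top,
\]
where $\xi^1,\xi^2$ are independent stable processes of index $\gamma\in(1,2)$ with only positive jumps. For the only coalition, $G(r)\asymp r^{2-\gamma}$, and a jump of size $a$ of either process has $D=a(q-2)_+/(1+q)$. The integral in \eqref{eq:test} therefore vanishes for $q\le2$, and diverges like $\int_0 a^{-1}\,\dd a$ for $q>2$. By Corollary~\ref{cor:iff}, the jump criterion is exact if and only if $q>2$.

\end{document}
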